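# M-Best-Diverse Labelings without Repetitions: Three Are Easy, Four Are Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

Kirillov et al. showed that $M$ diverse low-energy labelings of a submodular energy can be inferred jointly and exactly. Their formulation may return the same labeling several times. We ask what happens when the $M$ labelings must be distinct. For the Hamming distance on three or more labels there is a sharp threshold. The problem is polynomial for $M\le3$, while for every $M\ge4$ it is NP-hard and needs $2^{\Omega(\sqrt n)}$ evaluations of an energy on $n$ nodes. For $M=4$ we classify a family of distances that includes the Hamming and truncated linear ones. The tractable distances are exactly those that are additive along the label order, which covers binary labels. We also show that finding six distinct minimum $s$–$t$ cuts of largest total Hamming distance is NP-hard, although the problem is polynomial when cuts may repeat.

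## 1 Introduction

Many applications of graphical models need a short list of good labelings, from which a user or a re-ranker picks one. Batra et al. [1] build such a list greedily. Kirillov et al. [12] optimize all $M$ labelings together, trading total energy against total diversity. In [13] they proved that a submodular energy has an optimal list which is ordered, $\boldsymbol y^1\le\dots\le\boldsymbol y^M$. For measures such as the Hamming distance, one submodular minimization then finds it.

These inequalities need not be strict. A binary Potts model on a connected graph with strong couplings yields only copies of the two constant labelings, whatever the value of $M$. The sorting argument of [13] can also turn distinct labelings into equal ones. Yet a copy adds nothing to the best-of-$M$ accuracy by which such lists are evaluated.

We therefore ask: *is joint inference still tractable if the labelings must be pairwise distinct?* Each requirement is easy on its own. Diversity without distinctness is solved in [13], and distinctness without diversity is Lawler's $M$-best problem [15].

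**Our contributions.**

- We give an exact polynomial algorithm for $M\le3$. It covers all submodular energies and all *interval distances*, including Hamming and truncated linear ones.
- We extend it to $M=4$ for *additive* distances, and hence for binary labels.
- We prove that every other interval distance is intractable for every $M\ge4$. The lower bound is unconditional in the value-oracle model. For pairwise energies it holds under the Exponential Time Hypothesis, and from $M=6$ on under P $\ne$ NP.
- We prove that forbidding repetitions makes the diverse minimum $s$–$t$ cut problem NP-hard, already for six cuts.

**Related work.** The closest work is [13]. Its sequel [14] reduces the binary case with concave diversity to parametric minimization, and notes that one such measure never gives more than three different labelings. De Berg et al. [2, 3] and Iwamasa et al. [9] find diverse minimum cuts and stable matchings in polynomial time. All these algorithms allow repetitions. Hanaka et al. [7] give approximation algorithms for distinct solutions. The survey [4] stresses that results for one variant do not automatically transfer to the other. We know of no exact algorithm or lower bound for the distinct variant of the problem in [13].

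Our algorithm for $M=4$ adapts exchange arguments developed for submodular partitioning [18, 8]. Our lower bounds pass through a global version of the cooperative cut problem of Jegelka and Bilmes [11]. One of them uses the theorem of Jaffke et al. [10] on its special case Global Label Min-Cut, which has a quasi-polynomial algorithm [5].

**Organization of the paper.** Section 2 defines the problem. Section 3 presents the algorithms and Section 4 the lower bounds. Section 5 lists the cases we leave open. The proofs are in the supplementary material.

## 2 Preliminaries

**Energy minimization.** Let $\mathcal V$ be a set of $n$ nodes and $L=\{0,\dots,K\}$ the set of labels. We write $\wedge$ and $\vee$ for the node-wise minimum and maximum of labelings. Throughout, the energy $E\colon L^{\mathcal V}\to\mathbb Q$ is *submodular*:
$$E(\boldsymbol x)+E(\boldsymbol z)\ge E(\boldsymbol x\wedge\boldsymbol z)+E(\boldsymbol x\vee\boldsymbol z).$$
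It is *pairwise* if it is given as a sum of potentials on at most two nodes. Our algorithms only evaluate $E$. The bracket $[\![\cdot]\!]$ denotes the indicator of a statement.

**Joint computation of distinct labelings.** For a distance $d$ on $L$ put $D(\boldsymbol x,\boldsymbol z)=\sum_v d(x_v,z_v)$. Given $\lambda>0$, the joint objective of [12, 13] is
$$E^M(\boldsymbol y^1,\dots,\boldsymbol y^M)=\sum_{i}E(\boldsymbol y^i)-\lambda\sum_{i<j}D(\boldsymbol y^i,\boldsymbol y^j).\tag{1}$$
The *$M$-distinct problem* is to minimize (1) over pairwise distinct labelings, where we assume $|L|^n\ge M$. We call its solutions *optimal families*. Unless stated otherwise, $L$, $d$ and $M$ are fixed.

**Interval distances.** We consider distances of the form
$$d(a,b)=\sum_I w_I\,[\![\text{exactly one of }a,b\text{ lies in }I]\!],$$
where $I$ ranges over the intervals of $L$ and the weights $w_I\ge0$ are rational. The Hamming distance has weight $1/2$ on each singleton. The truncated linear distance $\min(|a-b|,T)$ gets weight $1/2$ from each integer interval of size $T$, intersected with $L$. If $m_I$ of the labels $y^1,\dots,y^M$ lie in $I$, then
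$$\sum_{i<j}d(y^i,y^j)=\sum_I w_I\,m_I(M-m_I).\tag{2}$$

We call $d$ *additive* if every interval of positive weight contains $0$ or $K$. Equivalently, $d(a,c)=d(a,b)+d(b,c)$ whenever $a\le b\le c$. The Hamming distance is additive on two labels and non-additive on three or more.

**Lattice problems.** Consider a family of subsets of a finite set, specified by forced elements, forbidden elements and implications $u\in X\Rightarrow v\in X$. A submodular function on such a family can be minimized in oracle-polynomial time, and its smallest minimizer can be found [20]. We call this a *lattice problem*. A labeling is identified with the set $\{(v,l):1\le l\le y_v\}$. We use two kinds of lattice problems.

*Ordered tuples.* Minimizing (1) over ordered tuples, with any bounds on individual labels, is a lattice problem, as in [13]. Indeed, put $h_l=|\{i:y^i_v\ge l\}|$. Meets and joins of ordered tuples correspond to minima and maxima of these counts. By (2), minus the diversity at $v$ is a sum of convex functions of the differences $m_{[a,b]}=h_a-h_{b+1}$, so it is submodular.

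*Reversal.* Reversing the label order in one whole copy of the model keeps its energy submodular. This standard device turns disjointness of two sets into implications. It also turns a nonnegative price on their overlap into a submodular term.

## 3 Distinct Labelings for Submodular Problems

**Ordering fails.** Take two binary nodes, $E(\boldsymbol y)=y_1+y_2$, the Hamming distance, $\lambda=1$ and $M=3$. The ordered minimizer of (1) is $(00,00,11)$. The only optimal family is $\{00,01,10\}$, which is not a chain. The following weaker property survives.

**Lemma 1.** *Some optimal family contains, for any two of its members, their meet or their join.*

**Three labelings.** For $M=2$ such a family is a chain. For $M=3$ it is a chain, a *fork* $\{\boldsymbol x\wedge\boldsymbol z,\boldsymbol x,\boldsymbol z\}$, or a fork for the reversed label order. We call $\boldsymbol x\wedge\boldsymbol z$ the *root* of the fork. Once the root is known, the other two members can be found by reversal.

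To find the root we use the following form of discrete midpoint convexity [17].

**Lemma 2.** *Take two ordered $M$-tuples and sort their $2M$ labelings node-wise into $\boldsymbol s^1\le\dots\le\boldsymbol s^{2M}$. Then $E^M(\boldsymbol s^1,\boldsymbol s^3,\dots)+E^M(\boldsymbol s^2,\boldsymbol s^4,\dots)$ is at most the sum of the values of the two given tuples.*

For a node $v$ and a label $l\ge1$, let $\mathcal C_{v,l}$ be the set of ordered triples with $y^2_v<l\le y^3_v$.

**Lemma 3.** *Let $M=3$. Suppose that a fork is an optimal family and no chain is. Then for some $v$ and $l$, the root of this fork is the first member of every minimizer of $E^3$ on $\mathcal C_{v,l}$.*

**Theorem 1.** *For every interval distance and $M\le3$, the $M$-distinct problem reduces to $O(n^3)$ lattice problems.*

**Four labelings with an additive distance.** For $M=4$ a new shape appears, a root with three disjoint branches. Reversal handles only two disjoint sets, so we need another tool.

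**Lemma 4.** *Let $g$ be submodular on a family $\mathcal R$ specified as in a lattice problem. Three pairwise disjoint nonempty members of $\mathcal R$ of least total value, if such members exist, can be found in oracle-polynomial time.*

The three sets need not cover the ground set, in contrast to the 3-partition problem of [18].

**Theorem 2.** *For every additive interval distance, the $4$-distinct problem is solvable in oracle-polynomial time.*

## 4 Four Labelings and Beyond

**Distinctness as disconnection.** A non-additive distance couples how often a node takes a high label with how often it takes a low one. We use this to let three labelings cut a graph while a fourth pays for the removed edges.

Let $G$ and $H$ be multigraphs on a vertex set $U$, with $|U|\ge2$ and loops allowed. Their edges are indexed by the same set $J$. For $R\subseteq J$, the graph $G-R$ omits the edges in $R$, and $H[R]$ keeps only those edges. Both keep all vertices.

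The *one-graph system* is defined for $M\ge4$, with $q=M-1$. Its bits are $x_u$ for $u\in U$, $a_e$ and $b_e$ for $e\in J$, and $p_3,\dots,p_q$. They are subject to
$$x_u,\ a_e\ \le\ p_3\le\dots\le p_q\ \le\ b_e,\qquad x_u\le a_e\ \text{ if $u$ is an end of $e$ in }G.\tag{3}$$
The *two-graph system* is defined for $M\ge6$, with $q=M-3$. It has the same bits and inequalities, and further bits $z_u$ with
$$p_q\le z_u,\qquad b_e\le z_u\ \text{ if $u$ is an end of $e$ in }H.\tag{4}$$

For an $M$-tuple of solutions of a system, let $\#\beta$ be the number of members in which the bit $\beta$ equals 1. The tuple has *type* $(R,R')$ if
$$\#x_u=2,\quad \#p_j=j,\quad \#z_u=q+1,\quad \#a_e=2+[\![e\in R]\!],\quad \#b_e=q+[\![e\in R']\!].\tag{5}$$

**Lemma 5.** *Tuples of every type exist. In the one-graph system, some tuple of type $(R,R')$ has no repetitions if and only if $G-R$ is disconnected. In the two-graph system, this holds if and only if both $G-R$ and $H[R']$ are disconnected.*

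**Lemma 6.** *Let $d$ be a non-additive interval distance. For either system one can construct in polynomial time an injective encoding of its solutions as labelings, and a pairwise submodular energy $E_0$, with the following properties.*

1. *There is at most one node per bit, and each bit has the form $[\![y_v\ge l]\!]$.*
2. *For $\lambda=1$, the minimizers of $E_0^M$ are exactly the encoded tuples of the types $(R,R)$, $R\subseteq J$.*
3. *Every other tuple exceeds the minimum by at least a constant $\gamma>0$ that depends only on $d$.*

The hard instances come from Not-All-Equal 3-SAT, which is NP-complete [19]. For a formula on $m$ variables, let $U$ be the set of its $2m$ literals. The set $J$ has two kinds of edges:

- each ordered pair $(a,b)\in U^2$ gives an edge joining $a,b$ in $G$ and $a,\neg b$ in $H$;
- each clause $(a,b,c)$ gives an edge joining $a,\neg b$ in $G$ and $b,\neg c$ in $H$.

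We identify an assignment with its set $P$ of true literals. Let $\delta(P)$ be the set of edges with exactly one end in $P$ in the graph $G$.

**Lemma 7.** *Some $R$ makes both $G-R$ and $H[R]$ disconnected if and only if the formula is NAE-satisfiable. If there are no clauses, these $R$ are exactly the $2^{m-1}$ sets $\delta(P)$ given by assignments. Each of them has $2m^2$ edges and gives $H[R]$ two components.*

Together these lemmas give the lower bounds.

**Theorem 3.** *Fix a non-additive interval distance and $M\ge4$.*

1. *Every algorithm for the $M$-distinct problem, even a bounded-error randomized one, needs $2^{\Omega(\sqrt n)}$ evaluations of $E$.*
2. *The problem is NP-hard for energies consisting of pairwise potentials and one higher-order potential, a multiple of the rank function of a given graph.*
3. *For pairwise energies there is no polynomial algorithm, unless the randomized Exponential Time Hypothesis fails.*
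4. *For pairwise energies and $M\ge6$, it is NP-complete to decide whether some unconstrained minimizer of (1) has no repetitions. In particular, the $M$-distinct problem is NP-hard.*

**Corollary 1.** *In the value-oracle model, the Hamming distance on at least three labels admits a polynomial algorithm if and only if $M\le3$. For $M=4$, an interval distance admits one if and only if it is additive.*

**Diverse minimum cuts.** The two-graph system can also be enforced by diversity alone, when every listed solution must be optimal. We regard cuts as sets of arcs, as in [2, 9].

**Theorem 4.** *Given an unweighted digraph with vertices $s,t$, it is NP-hard to find six distinct minimum $s$–$t$ cuts that maximize the sum of pairwise Hamming distances. It is even NP-complete to decide whether six distinct cuts attain the optimum of the version with repetitions.*

**Binary energies with many labelings.** Additivity does not give an algorithm that is polynomial in $M$, unless P $=$ NP.

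**Proposition 1.** *Partitioning a set into $M-1$ nonempty parts of least total submodular cost reduces to the binary $M$-distinct problem with the Hamming distance. When $M$ is part of the input, the latter is NP-hard for binary Potts energies.*

## 5 Conclusions

The tractability of joint M-best-diverse inference depends on allowing repetitions. Without them, the multilabel problem with the Hamming distance is easy for three labelings and hard for four. Repetitions are likewise essential to the known algorithms for diverse minimum cuts.

We leave two cases unsettled. For pairwise energies and $M\in\{4,5\}$, our lower bound assumes the Exponential Time Hypothesis and does not establish NP-hardness. For additive distances and fixed $M\ge5$ we have no algorithm. By Proposition 1, this case contains submodular $(M-1)$-partition, for which published polynomial algorithms reach five parts [16].

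# Supplementary Materials

To *guess* an object means to try all polynomially many possibilities. Each algorithm skips infeasible subproblems and returns the best feasible candidate it has seen.

*Proof of* **Lemma 1.** Among the optimal families choose one that maximizes $\sum_i(\sum_v y^i_v)^2$. Suppose it contains $\boldsymbol x$ and $\boldsymbol z$ but neither their meet nor their join. Then $\boldsymbol x$ and $\boldsymbol z$ are incomparable. Replace them by their meet and join. The members stay distinct, the multiset of labels at each node is unchanged, and the total energy does not increase. The maximized quantity strictly increases, a contradiction. $\square$

*Proof of* **Lemma 2.** Node-wise sorting is a sequence of replacements of two labelings by their meet and join. Hence it does not increase the total energy [13].

Now fix a node and an interval $I$. The sorted labels lying in $I$ occupy consecutive positions, so they are divided as evenly as possible between odd and even positions. Since $m(M-m)$ is concave in $m$, formula (2) shows that the total diversity does not decrease. $\square$

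*Proof of* **Lemma 3.** Let the fork be $\{\boldsymbol k,\boldsymbol x,\boldsymbol z\}$, with root $\boldsymbol k$ and value OPT, and put $\boldsymbol u=\boldsymbol x\vee\boldsymbol z$. Submodularity gives $E^3(\boldsymbol k,\boldsymbol k,\boldsymbol u)\le\mathrm{OPT}$. Choose $v,l$ with $k_v<l\le u_v$, so that this triple lies in $\mathcal C=\mathcal C_{v,l}$. Since no chain is an optimal family,
$$\text{every triple in $\mathcal C$ of value at most OPT has }\boldsymbol y^1=\boldsymbol y^2.\tag{6}$$
In particular, any minimizer on $\mathcal C$ has the form $(\boldsymbol r,\boldsymbol r,\boldsymbol r')$.

Apply Lemma 2 to this minimizer and $(\boldsymbol k,\boldsymbol k,\boldsymbol u)$. Exactly two of the six labels at $v$ are at least $l$, so both the odd and the even triple lie in $\mathcal C$. The odd triple costs at least as much as the minimizer. Hence the even triple costs at most OPT, and (6) gives $\boldsymbol s^2=\boldsymbol s^4$.

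At any node $w$ we have $s^2_w=\min(k_w,r_w)$. At least three of the six labels are at least $\max(k_w,r_w)$, so $s^4_w\ge\max(k_w,r_w)$. Therefore $k_w=r_w$. $\square$

*Proof of* **Theorem 1.** To find the best chain of distinct labelings, guess for each $i<M$ a node $v$ and a label $l$ with $y^i_v<l\le y^{i+1}_v$. Each guess gives a lattice problem on ordered tuples. By Lemma 1 this settles $M\le2$.

For $M=3$, minimize on every $\mathcal C_{v,l}$ and take the first member $\boldsymbol k$ as a candidate root. If $\boldsymbol x\wedge\boldsymbol z=\boldsymbol k$, then at each node at least one of $\boldsymbol x,\boldsymbol z$ agrees with $\boldsymbol k$. The fork therefore has value
$$E(\boldsymbol k)+\big[E(\boldsymbol x)-2\lambda D(\boldsymbol x,\boldsymbol k)\big]+\big[E(\boldsymbol z)-2\lambda D(\boldsymbol z,\boldsymbol k)\big].$$
Guess nodes $v'\ne v''$ with $x_{v'}>k_{v'}$ and $z_{v''}>k_{v''}$. The remaining constraints are $\boldsymbol x,\boldsymbol z\ge\boldsymbol k$ and $x_w>k_w\Rightarrow z_w\le k_w$ for all $w$. After reversing $\boldsymbol z$, this is a lattice problem.

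Repeat the search for forks with the label order reversed. By Lemmas 1 and 3, one of the $O(n^3)$ candidates is optimal. $\square$

*Proof of* **Lemma 4.** Let $\Omega$ be the ground set. In this proof a *triple* consists of three disjoint nonempty members of $\mathcal R$. By reversal we can minimize $g(X)+g(Y)$ over disjoint $X,Y\in\mathcal R$, with any elements forced or forbidden. Nonemptiness conditions are imposed by guessing an element. For disjoint $B,C$ and any $Y$, two applications of submodularity give
$$g(B)+g(C)+g(Y)\ge g(B\cap Y)+g(C\cap Y)+g(B\cup C\cup Y).\tag{7}$$

*The algorithm.* Guess elements $t_1,t_2,t_3$ from the three sets of an optimal triple. A *state* is a partition $\Omega=S_1\cup S_2\cup S_3\cup F$ with $t_i\in S_i$. Initially $S_i=\{t_i\}$. A triple $(A_1,A_2,A_3)$ *fits* the state if $t_i\in A_i\subseteq S_i\cup F$ for all $i$. An *$i$-pair* consists of disjoint $X,Y\in\mathcal R$ with
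$$t_i\in X\subseteq S_i\cup F,\qquad X\cap F\ne\emptyset,\qquad \{t_j:j\ne i\}\subseteq Y\subseteq\Omega\setminus S_i.$$
In each state do the following.

1. For each $i$, record a cheapest triple with one set inside $S_i$ and the other two outside $S_i$. This splits into a one-set and a two-set problem.
2. Find $(X,Y)$ minimizing $g(X)+g(Y)$ among all 1-, 2- and 3-pairs. Stop if there is none, and otherwise let it be an $i$-pair.
3. Recurse on the *first child*, obtained by moving $F\setminus Y$ into $S_i$. If $F\cap Y\ne\emptyset$, also recurse on the *second child*, obtained by moving $F\cap Y$ into $S_i$.

The children have free sets $F\cap Y$ and $F\setminus Y$, which are disjoint proper subsets of $F$. Hence the recursion visits $O(|\Omega|)$ states.

*Correctness.* Suppose an optimal triple $(A,B,C)$ fits a state, and step 1 records no optimal triple there. It suffices to show that an optimal triple fits a child.

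Each of $A,B,C$ meets $F$, since otherwise step 1 would succeed. So $(A,B\cup C)$ is a 1-pair, and step 2 finds some $(X,Y)$. By symmetry assume it is a 1-pair. Consider the three cases
$$(P,Q)=\begin{cases}(A\cup X,\ A\cap X)&\text{if }A\cap X\cap F\ne\emptyset,\\ (X,\ A)&\text{if }A\cap Y=\emptyset,\\ (A,\ X)&\text{if }X\cap(B\cup C)=\emptyset.\end{cases}$$
In each case $g(P)+g(Q)\le g(A)+g(X)$. Also $(Q,B\cup C\cup Y)$ is a 1-pair, so it costs at least $g(X)+g(Y)$. Together with (7), this shows that the triple $(P,B\cap Y,C\cap Y)$ is optimal. It fits the first child.

Now suppose none of the three cases applies. Then $A\cap X\subseteq S_1$. The set $A\cap Y$ is a nonempty subset of $F$, so the second child exists. Moreover $X$ meets $B$ or $C$, say $B$. Consider the two cases
$$(P,Q)=\begin{cases}(C\cup Y,\ C\cap Y)&\text{if }C\cap Y\cap F\ne\emptyset,\\ (Y,\ C)&\text{if }C\cap X=\emptyset.\end{cases}$$
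In either case $g(P)+g(Q)\le g(C)+g(Y)$, and $(Q,A\cup B\cup X)$ is a 3-pair. Inequality (7), applied to $A,B,X$, shows that $(A\cap X,B\cap X,P)$ is an optimal triple. Its first set lies inside $S_1$ and the other two lie outside. This contradicts the failure of step 1.

Hence $C\cap Y\cap F=\emptyset$ and $X$ meets $C$. We may now exchange the roles of $B$ and $C$, which gives $B\cap Y\cap F=\emptyset$. So $(A,B,C)$ fits the second child. $\square$

*Proof of* **Theorem 2.** Regard labelings as sets. Additivity gives $D(X,Y)=w(X\triangle Y)$ for nonnegative element weights $w$. With $f=E-3\lambda w$ and $c=2\lambda w$,
$$E^4=\sum_i f(Y_i)+\sum_{i<j}c(Y_i\cap Y_j).\tag{8}$$

*Case 1: some optimal family is a union of two chains.* Guess how the indices are arranged into chains. For each two members, guess an element that lies in one but not the other, and impose this as a constraint. Whenever $i$ precedes $j$ in a chain, replace $c(Y_i\cap Y_j)$ by $c(Y_i)$. The result is an upper bound on (8) that is tight at the optimal family. After reversing all sets of the second chain, minimizing this bound is a lattice problem. For the right guess its solution is an optimal family.

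*Case 2: no optimal family is a union of two chains.* By Dilworth's theorem, the family of Lemma 1 has three pairwise incomparable members $Y_1,Y_2,Y_3$. For any two of them, the meet or the join must be the fourth member $Z$. Both kinds cannot occur: for example, $Y_1\cap Y_2=Z=Y_1\cup Y_3$ would give $Y_3\subseteq Y_1$. Trying both label orders, we may assume that all three meets equal $Z$.

Guess $t_i\in Y_i\setminus Z$ for $i=1,2,3$. Compute the smallest minimizer $Z'$ of $f+3c$ among labelings that avoid $t_1,t_2,t_3$. Replacing $Z$ by $Z'$ keeps the members distinct and increases (8) by at most
$$(f+3c)(Z')-(f+3c)(Z)\le0.$$
By optimality this difference is zero. So $Z$ is also a minimizer, $Z'\subseteq Z$, and $\{Z',Y_1,Y_2,Y_3\}$ is optimal. If $Z'\ne Z$, replacing $Y_1,Y_2$ by their meet and join gives the optimal family $\{Z',Z,Y_1\cup Y_2,Y_3\}$. This is a union of two chains, which is excluded. Hence $Z=Z'$.

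With $Z$ known, (8) equals $f(Z)+6c(Z)+\sum_{i=1}^3 f(Z\cup A_i)$, where the sets $A_i=Y_i\setminus Z$ are disjoint and nonempty. Apply Lemma 4 to $g(A)=f(Z\cup A)$, on the sets $A$ disjoint from $Z$ for which $Z\cup A$ is a labeling. $\square$

*Proof of* **Lemma 5.** By (3) and (5), the bits $p_j$ divide a tuple into groups:

- three *top* members, with $p_3=1$;
- for each $4\le j\le q$, one member with $p_{j-1}=0$ and $p_j=1$;
- $M-q$ *bottom* members, with $p_q=0$.

Members of different groups differ. The bits $x,a$ vanish outside the top group, and the bits $b,z$ equal 1 outside the bottom group. So these two groups can be chosen independently.

Each $x_u$ vanishes in exactly one top member, which we call the colour of $u$. For $e\in R$, the bit $a_e$ vanishes in no top member. For $e\notin R$ it vanishes in exactly one, and by (3) this member is the colour of both ends of $e$. The possible top groups thus correspond to the 3-colourings that are constant on the components of $G-R$.

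Given $R$, a top member determines its colour class and is determined by it. So the three top members are distinct exactly when at least two colours are used. Such a colouring exists exactly when $G-R$ is disconnected.

In the one-graph system there is a single bottom member, determined by $R'$. In the two-graph system there are three. Each $z_u$ equals 1 in exactly one of them. Each $b_e$ equals 1 in exactly one of them if $e\in R'$, and in none otherwise. By (4), the same argument applies to $H[R']$.

Constant colourings give tuples of every type. $\square$

*Proof of* **Lemma 6.** Choose a label $c$ in an interval of positive weight that contains neither $0$ nor $K$. Each edge $e$ gets one node, with intended labels $0,c,K$ and bits $b_e=[\![y_e\ge c]\!]$ and $a_e=[\![y_e\ge K]\!]$. Every other bit gets its own node $v$, with intended labels $0,c$, and is read as $[\![y_v\ge c]\!]$.

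Suppose the $M$ labels at a node lie in $\{0,c,K\}$. Let $h$ of them be at least $c$, and let $g$ of them equal $K$. By (2) the diversity at this node is
$$\alpha h(M-h)+\beta g(M-g)+\gamma(h-g)(M-h+g),$$
with constants $\alpha,\beta\ge0$ and $\gamma>0$. Unary potentials can add any linear function of $(h,g)$. So, up to an additive constant, the node's contribution to (1) can be made any quadratic polynomial with quadratic part $\alpha h^2+\beta g^2+\gamma(h-g)^2$.

For a one-bit node whose count in (5) is $r$, choose
$$\alpha(h-r)^2+\beta g^2+\gamma(h-r-g)^2+\gamma g.$$
This vanishes at $(h,g)=(r,0)$ and is at least $\gamma$ elsewhere. For an edge node put $\sigma=h-q$ and $\tau=g-2$, and choose
$$\alpha\sigma(\sigma-1)+\beta\tau(\tau-1)+\gamma(\sigma-\tau)^2.$$
This is nonnegative on integers. It vanishes if $\sigma=\tau\in\{0,1\}$, and is at least $\gamma$ if $\sigma\ne\tau$.

Give the labels outside $\{0,c,K\}$ a unary cost so large that a node using one contributes at least $\gamma$. Finally, for each inequality $\xi\le\eta$ of the system, add the submodular pairwise potential $\gamma\,\xi(1-\eta)$.

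All contributions are nonnegative, and all vanish on tuples of type $(R,R)$. Conversely, suppose their sum is below $\gamma$. Then only intended labels occur, all inequalities hold, the one-bit counts are correct, and $\sigma=\tau$ at each edge node. The inequalities $a_e\le p_3$ and $p_q\le b_e$ give $\tau\le1$ and $\sigma\ge0$. So the tuple has type $(R,R)$, where $R$ is the set of edges with $\sigma=1$. $\square$

*Proof of* **Lemma 7.** Suppose both graphs are disconnected. Let $P$ be a component of $G-R$ and put $Q=U\setminus P$. Then $R$ contains all pair edges in $P\times Q$ and in $Q\times P$. In $H$, the former connect the set $P\cup\neg Q$ and the latter connect $Q\cup\neg P$. These two sets cover $U$, so they are disjoint and are the two components of $H[R]$. Disjointness means that neither $P$ nor $Q$ contains a literal together with its negation. Hence $Q=\neg P$, the set $P$ is an assignment, and the components are $P$ and $Q$.

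An edge crossing $(P,Q)$ in $G$ lies in $R$, and an edge crossing it in $H$ does not. So no edge crosses in both graphs. The edge of a clause $(a,b,c)$ crosses in $G$ exactly when $a$ and $b$ have equal values, and in $H$ exactly when $b$ and $c$ do. Thus $P$ NAE-satisfies every clause. A pair edge crosses in exactly one of the two graphs, so without clauses $R=\delta(P)$.

Conversely, for an NAE-satisfying assignment $P$, no edge crosses in both graphs. Hence $R=\delta(P)$ disconnects both. Without clauses $|\delta(P)|=2m^2$, and only $P$ and $\neg P$ give this set. $\square$

*Proof of* **Theorem 3.** Let $\psi\colon2^J\to[0,\Psi]$ be submodular, with $\Psi\ge1$. For the one-graph system put $\lambda=1$ and
$$E=E_0+\frac{\gamma}{2M\Psi}\,\psi(\{e:b_e=1\}).$$
This energy is submodular by Lemma 6(1). The new term contributes between $0$ and $\gamma/2$ to (1). By Lemma 5 some tuple of type $(J,J)$ has no repetitions. So by Lemma 6, every optimal family has a type $(R,R)$. On such a tuple the values of $\psi$ sum to $(M-1)\psi(J)+\psi(R)$. By Lemma 5, an optimal family therefore yields a solution of
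$$\min\{\psi(R):G-R\text{ is disconnected}\}.\tag{9}$$
Let $\operatorname{rk}(R)$ be $|U|$ minus the number of components of $H[R]$. This is the rank function of $H$, and it is submodular.

*Part 1.* We hide a single minimizer, as is usual in oracle lower bounds. Use the graphs of Lemma 7 without clauses, so that $N=|J|=4m^2$. For each assignment $P$ put
$$\psi_0(R)=(N^2+1)\operatorname{rk}(R)+|R|(2N-|R|),\qquad \psi_P(R)=\psi_0(R)-[\![R=\delta(P)]\!].$$
For incomparable $R,R'$, the second term of $\psi_0$ satisfies the submodular inequality with slack $2|R\setminus R'|\,|R'\setminus R|\ge2$. So every $\psi_P$ is submodular. We use the same bound $\Psi=\psi_0(J)$ for all of them.

By Lemma 7, the solutions of (9) for $\psi_0$ are the $2^{m-1}$ sets $\delta(P)$. Hence $\delta(P)$ is the unique solution for $\psi_P$.

An evaluation of $E$ reveals one value of $\psi$. Fix the random bits of an algorithm that makes at most $T$ evaluations, and run it on $\psi_0$. It can succeed on $\psi_P$ only if this run queries or outputs $\delta(P)$. For uniformly random $P$, its success probability is thus at most $(T+1)/2^{m-1}$. Since $n=O(m^2)$, the bound follows.

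*Part 2.* Use the graphs of a formula and $\psi=\operatorname{rk}$. By Lemma 7, the minimum in (9) is at most $|U|-2$ exactly when the formula is NAE-satisfiable.

*Part 3.* In Global Label Min-Cut, the edges of a multigraph $G$ on $\nu$ vertices are divided into $p$ classes. One must disconnect $G$ by deleting as few classes as possible. By [10, Theorem 1], no algorithm does this in time $(\nu p)^{o(\log\nu/(\log\log\nu)^2)}$ under the stated hypothesis. We assume its randomized form because the reduction in [10] uses randomness.

Choose a representative edge in each class, and let $\rho(e)$ be the representative of the class of $e$. Put
$$\psi(R)=|R\cap\rho(J)|+(p+1)\sum_{e\in J}\big|[\![e\in R]\!]-[\![\rho(e)\in R]\!]\big|.$$
This function is pairwise and submodular, so $E$ is too. Since $\psi(J)=p$, every solution of (9) is a union of classes. On such sets $\psi$ counts the classes, so (9) is the given instance.

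*Part 4.* Take $E=E_0$ for the two-graph system of a formula. By Lemmas 5–7, some minimizer of (1) has no repetitions exactly when the formula is NAE-satisfiable. The unconstrained minimum of (1) is attained on an ordered tuple [13] and is therefore computable in polynomial time. This places the decision problem in NP and reduces it to the $M$-distinct problem. $\square$

*Proof of* **Corollary 1.** Combine Theorems 1 and 2 with part 1 of Theorem 3. $\square$

*Proof of* **Theorem 4.** Take the two-graph system of a formula with $M=6$, so that $q=3$. Build internally disjoint directed $s$–$t$ paths whose inner vertices, in order, are copies of the following bits:
$$(p_3);\qquad (z_u,x_u)\ \text{ for }u\in U;\qquad (b_e,a_e),\ (a_e),\ (b_e)\ \text{ for }e\in J.$$
Join copies of the same bit by arcs in both directions. For each inequality $\xi\le\eta$ in (3) and (4), add an arc from a copy of $\xi$ to a copy of $\eta$.

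Let $\pi$ be the number of paths. It is also the out-degree of $s$, so it is the size of a minimum cut. A minimum cut therefore contains one arc of each path and no other arc. Read a bit as 1 when its copies lie on the source side. This gives a bijection between minimum cuts and solutions of the system.

Suppose the arc $j$ belongs to $\mu_j$ of six minimum cuts. Their total Hamming distance is
$$\sum_j\mu_j(6-\mu_j)=36\pi-\sum_j\mu_j^2.$$
Along a path, the $\mu_j$ are the successive differences in the sequence formed by 6, the counts of its bits, and 0.

The path $(p_3)$ contributes least to $\sum_j\mu_j^2$ exactly when $\#p_3=3$. The path $(z_u,x_u)$ does so exactly when $(\#z_u,\#x_u)=(4,2)$. Writing $\#a_e=3-\sigma$ and $\#b_e=3+\tau$, the three paths of $e$ together contribute
$$52+3\sigma(\sigma-1)+3\tau(\tau-1)+(\sigma+\tau-1)(\sigma+\tau-2).$$
This is least exactly when $(\#a_e,\#b_e)$ is $(2,3)$, $(3,4)$ or $(2,4)$.

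By Lemma 5 all these minima can be attained together. So the optimal tuples, with repetitions allowed, are exactly those of a type $(R,R')$ with $R\subseteq R'$. One of them has no repetitions if and only if $G-R$ and $H[R']$ are disconnected for some $R\subseteq R'$. In that case $H[R]$ is disconnected too. By Lemma 7, the condition is equivalent to NAE-satisfiability.

The optimum with repetitions is computable in polynomial time [2]. This gives membership in NP, and it reduces the decision problem to the optimization problem. $\square$

*Proof of* **Proposition 1.** Let $f$ be submodular on the subsets of $\mathcal V$, with $n\ge M-1$. Subtracting a constant, assume $f(\emptyset)=0$, and let $|f|\le\Psi$. Take $\lambda>2M\Psi$ and
$$E(Y)=f(Y)+\lambda(M-2)|Y|.$$
If the node $v$ lies in $h_v$ of the $M$ sets, then
$$E^M=\sum_i f(Y_i)+\lambda\sum_v\big((h_v-1)^2-1\big).$$
Hence every optimal family has $h_v=1$ for all $v$. It is either a partition into $M-1$ nonempty parts together with $\emptyset$, or a partition into $M$ nonempty parts. In the second case, replacing two parts by their union and $\emptyset$ does not increase the value. So an optimal family yields an optimal $(M-1)$-partition.

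If $f$ is the cut function of a graph, then $E$ is a Potts energy and the partition problem is minimum $(M-1)$-cut. This is NP-hard when $M$ is part of the input [6]. $\square$
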